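\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cD}{\mathcal D}
\newcommand{\nn}{\langle n\rangle}

\begin{document}

\title{H\"older stability without second-order conditions in generic families of parabolic optimal control problems with a mixed pointwise constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} {\small We study parametric optimal control problems for semilinear parabolic equations with one mixed pointwise constraint. The data are smooth, the integrand is strongly convex in the control, and the control derivative of the constraint is bounded away from zero. No second-order sufficient condition and no condition on the active set is imposed. Given a smooth $d$-dimensional family of parameters, we add to the integrand a suitable small random polynomial in the state with smooth coefficients. Almost surely, at \emph{every} parameter of the family, \emph{every} local solution is strict and persists under all small $L^\infty$ changes of the parameter. The state, the control and the multipliers obey a maximum-norm H\"older estimate with any exponent below $1/(4d+1)$. For even $d\ge2$, exponents above $1/(d+1)$ are impossible in general. A perturbation of the integrand of class $C^k$, $k\ge3$, gives one exponent for all smooth parameters at once. Analyticity cannot replace genericity: we construct a problem with real analytic data whose unique global solution is at best logarithmically stable.}

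\medskip
\noindent{\bf Key words.} Solution stability, H\"older estimates, parametric parabolic control, mixed pointwise constraints, generic families.

\noindent{\bf AMS Subject Classifications.} 49K40, 49K20, 90C31

\section{Introduction}

Let $\Omega\subset\R^N$, $N\ge1$, be a bounded domain, let $T>0$ and put $Q=\Omega\times(0,T)$. Points of $Q$ are written $X=(x,t)$. For a parameter $w\in L^\infty(Q;\R^\nu)$, problem $(P(w))$ is
\begin{align}
&J(y,u,w)=\int_Q\big[L(X,y,u,w)+q(X,y)\big]\,dX\to\inf,\label{P1}\\
&y_t+Ay+f(X,y,w)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=y^0,\label{P2}\\
&g(X,y,u,w)\le0\quad\text{a.e. in }Q.\label{P3}
\end{align}
Here $Ay=-\sum_{i,j}D_j(a_{ij}(x)D_iy)$, and $q$ is a small modification of the integrand which does not depend on $w$.

Stability theorems for such problems start from a second-order sufficient condition at the reference solution. Khanh \cite{Khanh} treats \eqref{P1}--\eqref{P3} for $N=2,3$. He assumes that $|g_u|$ is bounded away from zero, that a Legendre condition holds, and that the Hessian of the Lagrangian is positive on the solutions of the linearized equation. He then bounds the $L^2$ deviation of nearby local solutions and their multipliers by $C\|w-\bar w\|_\infty$. For control constraints, Malanowski and Tr\"oltzsch \cite{MT} showed that a strong second-order condition gives Lipschitz stability in $L^\infty$, and that it is necessary if the perturbations are rich enough. Elliptic problems with mixed constraints are treated in \cite{AGMR}. The H\"older estimates in \cite{CT,DJV,JOV} also rest on growth conditions for the first and second variations. Recent work extends second-order conditions to infinite horizons \cite{Khanh2} and looks for ways to verify them \cite{FJ}.

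In a parametric problem these conditions cannot be expected to hold at all parameters. Already in finite dimensions they are generic at a single parameter \cite{SR}, whereas a family meets degenerate points which no small change of the data removes \cite{JJT}. Solutions bifurcate at these points, and one would like to know how stable they remain there. For unconstrained problems there are two classical answers. Analytic data give H\"older estimates through the \L ojasiewicz--Simon inequality \cite{Simon}. For smooth functions, critical points of infinite multiplicity have infinite codimension \cite{Tougeron}, so generic finite-dimensional families avoid them. Both answers use derivatives of all orders of a reduced cost function. With the constraint \eqref{P3} the optimality system contains a projection, and the reduction only yields a function of class $C^{1,1}$.

We show that the first answer fails for \eqref{P1}--\eqref{P3} and that a form of the second survives. Under the assumptions of Section 2, for a smooth $d$-dimensional family of parameters and almost every $q$ of a suitable form, each local solution at each parameter persists under perturbations, with any H\"older exponent below $1/(4d+1)$ (Theorem \ref{T1}). The order of the quantifiers matters: $q$ is chosen first, and no parameter and no local solution is excluded afterwards. If $q$ is only required to be of class $C^k$, one exponent serves all smooth parameters (Theorem \ref{T2}). Theorem \ref{T3} shows that the order $1/d$ is optimal and that analytic data do not suffice.

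The proof does not differentiate the reduced cost twice. If a local solution lies in a long and nearly flat valley, the moments of the states in the valley span a simplex of controlled volume. This simplex lies in an approximate superdifferential of the optimal value, which is a concave function of $q$. A concave function has such approximate corners only on a very small set.

The closest earlier idea is due to Bernard and Contreras \cite{BC}, who used convexity in the perturbation to bound the number of minimizing measures at every parameter of a generic family of Lagrangians. Our Lemma \ref{Lties} is a quantitative relative of the dimension estimates for singular sets of convex functions \cite{AAC} and of the winner gap estimates of smoothed analysis \cite{RT}. Random series, discretization and the Borel--Cantelli lemma are combined in a similar way in \cite{KH}. Section 4 is a variant of the classical variational reduction \cite{Amann}.

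Section 2 contains the assumptions and the main results. Section 3 treats the state equation and the regularity of stationary points. Section 4 reduces the problem to finite dimensions, and Section 5 gives a sufficient condition for stability. The random integrand is constructed in Section 6, and the main results are proved in Section 7.

\section{Assumptions and statement of the main results}

We fix $p\in(N+2,\infty)$, put $Y=W^{2,1}_p(Q)$, and write $\|\cdot\|_r$ for the norm of $L^r(Q)$. We make the following assumptions.

\smallskip
\noindent{\bf(H1)} $\partial\Omega$ is of class $C^2$, the coefficients $a_{ij}=a_{ji}\in C^\infty(\overline\Omega)$ are uniformly elliptic, and $y^0\in W^{2,\infty}(\Omega)\cap H^1_0(\Omega)$.

\noindent{\bf(H2)} $L$, $f$ and $g$ are of class $C^\infty$ for $X\in\R^{N+1}$, $y,u\in\R$ and $w\in\R^\nu$.

\noindent{\bf(H3)} There is $\varrho>0$ such that $|g_u|\ge\varrho$ and $L_{uu}\ge\varrho$ everywhere.

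\begin{example}
For smooth $y_d$ one may take $L=\frac12(y-y_d)^2+\frac12u^2$ and $f=y^3-y-w$, with $g=\epsilon u+y-w$, $\epsilon\neq0$, or with the constraint $g=y^3+u^3+w^3+u$ of \cite{Khanh}. The additive parameter in the state equation of \cite{Khanh} is here part of $f$.
\end{example}

A pair $z=(y,u)\in Y\times L^\infty(Q)$ is \emph{feasible} if it satisfies \eqref{P2} and \eqref{P3}. It is a \emph{local solution} if it minimizes $J$ among the feasible pairs whose controls lie in some $L^\infty$ neighborhood of $u$. It is \emph{strict} if it is the only minimizer in some such neighborhood, and \emph{isolated} if it is the only local solution there. Each local solution has unique Lagrange multipliers $(\varphi,e)\in Y\times L^\infty(Q)$; see Section 3. They satisfy
\begin{equation}\label{KKT}
-\varphi_t+A\varphi+f_y\varphi=-L_y-q_y-eg_y,\qquad L_u-\varphi+eg_u=0,\qquad e\ge0,\quad eg=0,
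\end{equation}
with $\varphi=0$ on the lateral boundary and at $t=T$. For two local solutions we put
\[
\cD(z,\bar z)=\|y-\bar y\|_Y+\|u-\bar u\|_\infty+\|\varphi-\bar\varphi\|_Y+\|e-\bar e\|_\infty .
\]

\begin{definition}\label{Dstable}
Let $0<\theta<1$. A local solution $\bar z=(\bar y,\bar u)$ of $(P(\bar w))$ is \emph{$\theta$-stable} if it has the following three properties.

\noindent(a) There are $C,\delta>0$ such that, whenever $\|w-\bar w\|_\infty\le\delta$, problem $(P(w))$ has a local solution $z$ with
\begin{equation}\label{holder}
\cD(z,\bar z)\le C\|w-\bar w\|_\infty^\theta .
\end{equation}

\noindent(b) Let $\tau\mapsto w^\tau\in L^\infty$ be Lipschitz on $[0,1]$, and let $z^\tau$ be local solutions of $(P(w^\tau))$ whose controls depend continuously on $\tau$ in $L^\infty$. If $w^0=\bar w$ and $z^0=\bar z$, then $\cD(z^\tau,\bar z)=O(\tau^\theta)$ as $\tau\to0$.

\noindent(c) If $\bar z$ is isolated, there are $c,\rho_1>0$ such that
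\begin{equation}\label{growth}
J(y,u,\bar w)\ge J(\bar y,\bar u,\bar w)+c\|u-\bar u\|_2^{1+1/\theta}
\end{equation}
for all feasible pairs with $\|u-\bar u\|_\infty\le\rho_1$. Moreover, for $w$ near $\bar w$, every minimizer of $(P(w))$ restricted to $\|u-\bar u\|_\infty\le\rho_1$ is a local solution and satisfies \eqref{holder}.
\end{definition}

Choose an open cube $Q^*\supset\overline Q$ of side $2\pi/\omega$. The functions $\phi_n(X)=\cos(\omega n\cdot X)+\sin(\omega n\cdot X)$, $n\in\Z^{N+1}$, form an orthogonal basis of $L^2(Q^*)$. Put $\nn=1+\max_i|n_i|$. The following theorem is our principal result.

\begin{theorem}\label{T1}
Assume (H1)--(H3). Let $d\ge0$ be an integer, let $m=2d+1$, and let $w_s$, $s\in\R^d$, be parameters such that $(X,s)\mapsto w_s(X)$ is of class $C^\infty$ on $\R^{N+1}\times\R^d$. Then there are weights $\gamma_n>0$, which decay faster than every power of $\nn$, with the following property. Let $0<\epsilon_0\le1$ and
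\begin{equation}\label{randomq}
q(X,y)=\sum_{i=1}^m a_i(X)y^i,\qquad a_i=\epsilon_0\sum_{n\in\Z^{N+1}}\alpha_{i,n}\gamma_n\phi_n,
\end{equation}
where the $\alpha_{i,n}$ are independent and uniformly distributed in $[-1,1]$. Almost surely, for every $s\in\R^d$, every local solution of $(P(w_s))$ is strict and is $\theta$-stable for all $\theta<1/(4d+1)$.
\end{theorem}

The coefficients $a_i$ tend to zero in $C^\infty$ as $\epsilon_0\to0$. For $q$ of finite smoothness, the restriction to finite-dimensional families can be removed.

\begin{theorem}\label{T2}
Assume (H1)--(H3). Let $k\ge3$ be an integer and $0<\theta<1/(k+N)$. There are functions $q$ of arbitrarily small norm in $C^k(\R^{N+2})$ such that, for every $\bar w\in C^\infty(\R^{N+1};\R^\nu)$, every local solution of $(P(\bar w))$ is $\theta$-stable. Almost every realization of the series \eqref{roughq} has this property.
\end{theorem}

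\begin{theorem}\label{T3}
Let $\Omega$ be the unit ball of $\R^N$, $A=-\Delta$ and $f=0$. There is $T>0$ for which the following assertions hold.

\noindent(i) For each even $d\ge2$ there are data satisfying (H1)--(H3), with $\nu=d$ and $w_s\equiv s$, such that for every $q=\sum_{i=1}^{2d+1}a_iy^i$ with smooth $a_i$ of sufficiently small maximum norm, some $(P(w_s))$ has a local solution at which (a) fails for all $\theta>1/(d+1)$.

\noindent(ii) There are real analytic $L$, $g$ and $y^0$ satisfying (H1)--(H3), with $\nu=1$ and $q=0$, such that $(P(0))$ has a unique global solution $(\bar y,\bar u)$ and, for some $c>0$ and all small constants $w>0$, every local solution of $(P(w))$ satisfies
$\|u-\bar u\|_\infty\ge c\,|\log w|^{-1/2}$.
\end{theorem}

\begin{remark}
In Theorems \ref{T1} and \ref{T2} only the reference parameter is smooth; the perturbed one is arbitrary in $L^\infty$. The constants in Definition \ref{Dstable} depend on $\bar z$, and the weights $\gamma_n$ depend on the data and on the family. We do not claim \eqref{holder} for all local solutions near $\bar z$, as \cite{Khanh} does under the second-order condition. Our data are also smoother than those of \cite{Khanh}, and (H3) is global. The best exponent in Theorem \ref{T1} is determined only up to a constant factor.
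\end{remark}

\section{The state equation and regularity of stationary points}

In Sections 3--5, $q$ is any function of class $C^3$. By (H3), $g(X,y,\cdot,w)$ has exactly one zero $b(X,y,w)$, and $b$ is smooth. The constraint \eqref{P3} says that $v:=u-b(X,y,w)$ takes values in $I$, where $I=(-\infty,0]$ if $g_u>0$ and $I=[0,\infty)$ if $g_u<0$. Put
\[
\tilde f=f-b,\qquad \ell(X,y,v,w)=L(X,y,v+b(X,y,w),w)+q(X,y).
\]
The problem is then to minimize $\int_Q\ell$ subject to $v(X)\in I$ and
\begin{equation}\label{state}
y_t+Ay+\tilde f(X,y,w)=v,
\end{equation}
with the initial and boundary conditions of \eqref{P2}.

We use the following facts from \cite[Chapters II and IV]{LSU}. For $c\in L^\infty(Q)$ and $2\le r<\infty$, the equation $\zeta_t+A\zeta+c\zeta=h$ with zero initial and boundary values has a unique solution, and $\|\zeta\|_{W^{2,1}_r}\le C\|h\|_r$ uniformly for bounded $\|c\|_\infty$. The corresponding interior estimate holds as well. For $r>N+2$, the space $W^{2,1}_r(Q)$ embeds into $C^{0,\kappa}(\overline Q)$ for $\kappa<1-(N+2)/(2r)$. In particular $Y\subset C^{0,1/2}(\overline Q)$.

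\begin{lemma}\label{Lstate}
Let $\bar y\in Y$ solve \eqref{state} for bounded $(\bar v,\bar w)$. For $(v,w)$ in an $L^\infty$ neighborhood of $(\bar v,\bar w)$, equation \eqref{state} has a unique solution $y(v,w)\in Y$, which depends smoothly on $(v,w)$. These solutions are bounded in $C^{0,\kappa}(\overline Q)$ for each $\kappa<1$, and
\begin{equation}\label{statelip}
\|y(v,w)-y(v',w')\|_{W^{2,1}_r}\le C\big(\|v-v'\|_r+\|w-w'\|_\infty\big),\qquad r\in\{2,p\}.
\end{equation}
\end{lemma}

\begin{proof}
Existence and smoothness follow from the implicit function theorem. The difference of two bounded solutions solves a linear equation with a bounded potential, which gives uniqueness and \eqref{statelip}. Since $y_t+Ay$ is uniformly bounded, $y-y^0$ is bounded in every $W^{2,1}_r(Q)$ with $r<\infty$.
\end{proof}

The lemma also applies to \eqref{P2}. Hence local solutions in the variable $u$ and in the variable $v$ are the same. Put $\cJ(v,w)=\int_Q\ell(X,y(v,w),v,w)\,dX$. The $L^2$ gradient of $\cJ(\cdot,w)$ is $\ell_v-\varphi$, where
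\begin{equation}\label{adj}
-\varphi_t+A\varphi+\tilde f_y\varphi=-\ell_y
\end{equation}
with zero final and boundary values. At a local solution,
\begin{equation}\label{VI}
(\ell_v-\varphi)(X)\,(v'-v(X))\ge0\quad\text{for all }v'\in I\text{ and a.e. }X\in Q .
\end{equation}
The function $e=(\varphi-L_u)/g_u$ is therefore nonnegative, and it vanishes where $v\ne0$. Since $b_y=-g_y/g_u$ where $v=0$, we obtain \eqref{KKT}. Conversely, eliminating $e$ from \eqref{KKT} gives a linear equation for $\varphi$, so the multipliers are unique.

Since $\ell_{vv}\ge\varrho$, the equation $\ell_v=\varphi$ has a unique solution $v=\mathbf v(X,y,\varphi,w)$. The function $\mathbf v$ is smooth and does not depend on $q$. By \eqref{VI}, $v$ is the projection of $\mathbf v$ onto $I$. Thus $v\in C(\overline Q)$ whenever $w\in C(\overline Q)$.

A \emph{rational ball} is an open ball $B\subset\R^{N+1}$ with rational center and radius whose concentric double $2B$ has closure in $Q$. We call $B$ \emph{regular} for a local solution if $v\equiv0$ on $2B$ or $\ell_v\equiv\varphi$ on $2B$. The next lemma takes the place of all hypotheses on the active set.

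\begin{lemma}\label{Lreg}
Let $w_s$ be as in Theorem \ref{T1}, let $q=\sum_{i=1}^ma_iy^i$ with smooth $a_i$, and consider a local solution of $(P(w_s))$.

\noindent(i) Every nonempty open subset of $Q$ contains a regular rational ball.

\noindent(ii) Suppose that $B$ is regular, that $|s|$, $\|y\|_\infty$ and $\|\varphi\|_\infty$ are at most $R$, and that $\|a_i\|_{C^k(\overline Q)}\le S$ for all $i$. Then $\|y\|_{C^k(\overline B)}$ is bounded by a constant which depends only on $k$, $B$, $R$, $S$, the data and the family.
\end{lemma}

\begin{proof}
(i) The function $\ell_v-\varphi$ is continuous. Either it vanishes on the given open set, or it has no zero on some smaller open set. In the latter case $v=0$ there, by \eqref{VI}.

(ii) On $2B$ we have $v=0$ or $v=\mathbf v(X,y,\varphi,w_s)$. In both cases $Z=(y,\varphi)$ solves a system
\[
(y_t+Ay,\,-\varphi_t+A\varphi)=H(X,Z),
\]
and the $C^k$ norm of $H$ on $\{|Z|\le 2R\}$ is bounded in terms of $k$, $R$ and $S$. The interior estimate bounds $Z$ in $W^{2,1}_{p,\rm loc}(2B)$. Suppose that $1\le j\le k$ and that all space-time derivatives of $Z$ of order less than $j$ are bounded in this space. Then $Z$ is bounded in $W^{j,p}_{\rm loc}$, and so is $H(\cdot,Z)$, because $p>N+1$. Differentiate the system $j-1$ times and take difference quotients. The commutators with $A$ are controlled by the induction hypothesis, so the derivatives of order $j$ are bounded in $W^{2,1}_{p,\rm loc}$. For $j=k$ we obtain a bound in $W^{k+1,p}(B)\subset C^k(\overline B)$.
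\end{proof}

\section{Reduction to a finite-dimensional problem}

In this section and the next, $\bar z$ is a local solution of $(P(\bar w))$, $\bar v$ is its transformed control, and $\bar J=\cJ(\bar v,\bar w)$. For bounded functions $p_1,\dots,p_K$ which are orthonormal in $L^2(Q)$, put $\Pi\zeta=(\int_Qp_i\zeta)_{i\le K}$. For $M>0$ and $\xi\in\R^K$ define
\[
\cJ_\xi(v,w)=\cJ(v,w)+\frac M2\big|\Pi(y(v,w)-\bar y)-\xi\big|^2 .
\]
Its gradient is $\ell_v-\varphi$, where the term $M\Pi^*(\xi-\Pi(y-\bar y))$ is added to the right-hand side of \eqref{adj}. With $\zeta=D_vy(v,w)h$, its second derivative is
\begin{equation}\label{hess}
D_v^2\cJ_\xi(v,w)h^2=\int_Q\big[(\ell_{yy}+\varphi\tilde f_{yy})\zeta^2+2\ell_{yv}\zeta h+\ell_{vv}h^2\big]dX+M|\Pi\zeta|^2 .
\end{equation}
At $(\xi,v,w)=(0,\bar v,\bar w)$ the integral is independent of $M$ and $\Pi$, and is at least $\frac\varrho2\|h\|_2^2-C_0\|\zeta\|_2^2$ for some $C_0>0$. Take $M=C_0$ and let $p_1,\dots,p_K$ be the first elements of an orthonormal basis of bounded functions. The map $h\mapsto\zeta$ is compact on $L^2(Q)$, so $C_0(\|\zeta\|_2^2-|\Pi\zeta|^2)\le\frac\varrho4\|h\|_2^2$ for large $K$. We can therefore choose $M$ and $\Pi$ so that
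\begin{equation}\label{coerc}
D_v^2\cJ_0(\bar v,\bar w)\ \text{ is coercive on }L^2(Q).
\end{equation}
Let $V_\rho$ be the set of measurable $v:Q\to I$ with $\|v-\bar v\|_\infty\le\rho$.

\begin{proposition}\label{Pred}
Let $M$ and $\Pi$ satisfy \eqref{coerc}. There are $\rho,\delta_0>0$ such that $\bar v$ minimizes $\cJ(\cdot,\bar w)$ on $V_\rho$ and the following holds for $|\xi|<\delta_0$ and $\|w-\bar w\|_\infty<\delta_0$.

\noindent(i) $\cJ_\xi(\cdot,w)$ is uniformly strongly convex on $V_\rho$ in the $L^2$ norm. It has a unique minimizer $v(\xi,w)$ there, which lies in $V_{\rho/2}$, and $v(0,\bar w)=\bar v$. The minimizer, its state and its adjoint state are Lipschitz functions of $(\xi,w)\in\R^K\times L^\infty$ with values in $L^\infty\times Y\times Y$.

\noindent(ii) The minimum $G(\xi,w)$ satisfies $G(\xi,\bar w)\ge G(0,\bar w)=\bar J$ and
\begin{equation}\label{cross}
\big|G(\xi,w)-G(0,w)-G(\xi,w')+G(0,w')\big|\le C|\xi|\,\|w-w'\|_\infty .
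\end{equation}

\noindent(iii) If $\xi$ is a local minimizer of $G(\cdot,w)$, then $v(\xi,w)$ defines a local solution $z=(y,u)$ of $(P(w))$ with $\Pi(y-\bar y)=\xi$ and
\begin{equation}\label{Dbound}
\cD(z,\bar z)\le C\big(|\xi|+\|w-\bar w\|_\infty\big).
\end{equation}
Every local solution with $(u,w)$ sufficiently close to $(\bar u,\bar w)$ in $L^\infty$ arises in this way.
\end{proposition}

\begin{proof}
(i) As a bounded quadratic form on $L^2(Q)$, \eqref{hess} depends continuously on $(\xi,v,w)\in\R^K\times L^\infty\times L^\infty$. This gives strong convexity for small $\rho$ and $\delta_0$. The functional is $L^2$-continuous on the bounded closed convex set $V_\rho$, so it has a unique minimizer. The penalty vanishes at $(0,\bar v,\bar w)$, and hence $v(0,\bar w)=\bar v$.

Let $(v,y,\varphi)$ and $(v',y',\varphi')$ belong to $(\xi,w)$ and $(\xi',w')$, and put $\delta=|\xi-\xi'|+\|w-w'\|_\infty$. The gradient is Lipschitz in $(\xi,w)$ and strongly monotone in $v$. Adding the two variational inequalities therefore gives $\|v-v'\|_2\le C\delta$. For a.e.\ $X$, the number $v(X)$ minimizes $\tau\mapsto\ell(X,y,\tau,w)-\varphi\tau$ on the fixed interval $I\cap[\bar v(X)-\rho,\bar v(X)+\rho]$. Using $\ell_{vv}\ge\varrho$, then \eqref{statelip} and the adjoint equation, we get
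\[
\|v-v'\|_\infty\le C\big(\|y-y'\|_Y+\|\varphi-\varphi'\|_Y+\delta\big)\le C\big(\|v-v'\|_p+\delta\big).
\]
The inequality $\|h\|_p\le\epsilon\|h\|_\infty+C_\epsilon\|h\|_2$ now yields the Lipschitz estimates. Decreasing $\delta_0$ gives $v(\xi,w)\in V_{\rho/2}$.

(ii) The first assertion is clear. Put $\mu(\xi,w)=M(\xi-\Pi(y-\bar y))$, where $y$ is the state of $v(\xi,w)$. Inserting $v(\xi,w)$ into $\cJ_{\xi'}$ gives
\[
G(\xi',w)\le G(\xi,w)+\mu(\xi,w)\cdot(\xi'-\xi)+\tfrac M2|\xi'-\xi|^2 .
\]
Exchanging $\xi$ and $\xi'$ shows that $\nabla_\xi G=\mu$. Since $\mu$ is Lipschitz, \eqref{cross} follows.

(iii) At a local minimizer $\xi$ we have $\mu=0$, so the penalty and its gradient vanish. For an admissible $v'$ close to $v(\xi,w)$, the point $\xi'=\Pi(y(v',w)-\bar y)$ is close to $\xi$, and
\[
\cJ(v',w)=\cJ_{\xi'}(v',w)\ge G(\xi',w)\ge G(\xi,w)=\cJ(v(\xi,w),w).
\]
Estimate \eqref{Dbound} follows from (i) and the formulas for $u$ and $e$.

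Conversely, let $v$ be a nearby local solution with state $y$, and put $\xi=\Pi(y-\bar y)$. Then $v$ is stationary for the convex functional $\cJ_\xi(\cdot,w)$, so $v=v(\xi,w)$. For $\xi'$ near $\xi$ we have $G(\xi',w)\ge\cJ(v(\xi',w),w)\ge\cJ(v,w)=G(\xi,w)$.
\end{proof}

\section{A sufficient condition for stability}

Let $U(\epsilon)$ be the connected component of the origin in the open set
$\{|\xi|<\delta_0:\ G(\xi,\bar w)<\bar J+\epsilon\}$.
For $\beta>2$ we consider the condition
\begin{equation}\label{basin}
U(r^\beta)\subset\{|\xi|<r\}.
\end{equation}
The sets $U(\epsilon)$ increase with $\epsilon$. Hence, if \eqref{basin} holds for all small $r$ in a geometric sequence, it holds for all small $r$ with any larger $\beta$.

\begin{proposition}\label{Pstab}
If \eqref{basin} holds for all small $r$, then $\bar z$ is $\theta$-stable with $\theta=1/(\beta-1)$.
\end{proposition}

\begin{proof}
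Write $U=U(r^\beta)$. On $\partial U$ we have $G(\cdot,\bar w)=\bar J+r^\beta$.

(a) Let $\delta=\|w-\bar w\|_\infty>0$ be small, and define $r$ by $r^{\beta-1}=2C\delta$, with $C$ from \eqref{cross}. On $\partial U$ we have $G(\xi,w)-G(0,w)\ge r^\beta-Cr\delta>0$. Thus $G(\cdot,w)$ has a local minimizer in $U$, and \eqref{Dbound} gives \eqref{holder}.

(b) For $\tau$ in some interval $[0,\tau_0]$, the solutions $z^\tau$ correspond to a continuous path $\xi^\tau$ of local minimizers of $G(\cdot,w^\tau)$. Suppose that this path first meets $\partial U$ at $\tau_1$, and put $h(\tau)=G(\xi^\tau,w^\tau)-G(0,w^\tau)$. For $0<\tau\le\tau_1$ and $\tau'<\tau$ close to $\tau$, local minimality and \eqref{cross} give
\[
h(\tau)\le G(\xi^{\tau'},w^\tau)-G(0,w^\tau)\le h(\tau')+Cr(\tau-\tau').
\]
Since $h$ is continuous and $h(0)=0$, it follows that $h(\tau_1)\le Cr\tau_1$. Using \eqref{cross} again, we obtain $r^\beta\le2Cr\tau_1$. Hence $|\xi^\tau|<r$ whenever $\tau\le\tau_0$ and $2C\tau<r^{\beta-1}$, and \eqref{Dbound} applies.

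(c) If $\bar z$ is isolated, then $0$ is the only local minimizer of $G(\cdot,\bar w)$ in some ball $|\xi|\le\delta_1<\delta_0$. In particular $G(\cdot,\bar w)>\bar J$ on the boundary of this ball. For small $r$, each component of $\{|\xi|<\delta_1:G(\xi,\bar w)<\bar J+r^\beta\}$ therefore contains a local minimizer, and so it equals $U$. This proves
\[
G(\xi,\bar w)\ge\bar J+|\xi|^\beta\quad\text{for small }\xi .
\]
For admissible $v$ near $\bar v$ and $\xi=\Pi(y(v,\bar w)-\bar y)$, strong convexity gives
\[
\cJ(v,\bar w)\ge G(\xi,\bar w)+c\|v-v(\xi,\bar w)\|_2^2\ge\bar J+c'\|v-\bar v\|_2^\beta .
\]
Since $\|u-\bar u\|_2\le C\|v-\bar v\|_2$, we obtain \eqref{growth} for small $\rho_1$.

Finally, let $(y,v)$ minimize the restricted problem, and put $\xi=\Pi(y-\bar y)$ and $\delta=\|w-\bar w\|_\infty$. For small $\delta$ the control $v(0,w)$ is a competitor, so $G(\xi,w)\le\cJ(v,w)\le G(0,w)$. By \eqref{cross}, $|\xi|^\beta\le C\delta|\xi|$. Then $v(\xi,w)$ is a competitor too, so $\cJ_\xi(v,w)=\cJ(v,w)\le G(\xi,w)$, and $v=v(\xi,w)$. This control is interior to the restriction. It is thus a local solution, and \eqref{Dbound} gives \eqref{holder}.
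\end{proof}

When \eqref{basin} fails, there is a path of nearly optimal controls.

\begin{lemma}\label{Lpath}
Let $\beta>2$. There are $c_1,C_1>0$ with the following property. If $r$ is small and \eqref{basin} fails, there is an $L^\infty$-continuous path $v^\tau\in V_{C_1r}$, $0\le\tau\le1$, starting at $\bar v$, such that the functions $\zeta^\tau=y(v^\tau,\bar w)-\bar y$ satisfy
\[
\cJ(v^\tau,\bar w)\le\bar J+r^\beta,\qquad \|\zeta^\tau\|_{C^{0,1/2}(\overline Q)}\le C_1r,\qquad \|\zeta^1\|_\infty\ge2c_1r .
\]
\end{lemma}

\begin{proof}
Take a path $\xi^\tau$ in $U(r^\beta)\cap\{|\xi|\le r\}$ from $0$ to a point with $|\xi^1|=r$, and put $v^\tau=v(\xi^\tau,\bar w)$. The upper bounds follow from Proposition \ref{Pred}(i). Since $\cJ(v^1,\bar w)\ge\bar J$, we have $\frac M2|\Pi\zeta^1-\xi^1|^2\le r^\beta=o(r^2)$. Hence $\|\zeta^1\|_2\ge|\Pi\zeta^1|\ge r/2$.
\end{proof}

\section{Random perturbations of the integrand}

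The weights in \eqref{randomq} must decay fast enough for $q$ to be smooth. They must also decay slowly enough to control the Fourier coefficients of the optimal states, which themselves depend on $q$. The next lemma shows that both requirements can be met. For each rational ball $B$, fix $\chi_B\in C_c^\infty(B)$ with $\chi_B\ge0$ and $\int\chi_B=1$. We write $[h]_n$ for the coefficient of $\phi_n$ in the expansion of $h$.

\begin{lemma}\label{Lweights}
In the setting of Theorem \ref{T1}, there are weights $0<\gamma_n\le1$, decaying faster than every power of $\nn$, with the following property. Let $q$ be any function of the form \eqref{randomq}, let $(\bar y,\bar u)$ be a local solution of some $(P(w_s))$, and let $B$ be regular for it. Then there is $C$ such that
\begin{equation}\label{coef}
\big|[\chi_B\bar y^{\,i}]_n\big|\le C\gamma_n\nn^{N+4}\qquad(0\le i\le m,\ n\in\Z^{N+1}).
\end{equation}
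\end{lemma}

\begin{proof}
We choose integers $1=F_0<F_1<\cdots$ recursively and set
\[
\gamma_n=\nn^{-k-N-2}\quad\text{for }F_k\le\nn<F_{k+1}.
\]
Then $\gamma_n\nn^k\le F_k^k\nn^{-N-2}$ for all $n$. Consequently $\|a_i\|_{C^k}\le c_kF_k^k$, where $c_k$ depends only on $k$, $N$ and $\omega$. This bound holds whatever $F_{k+1},F_{k+2},\dots$ are.

Enumerate the pairs $(B,R)$ in which $B$ is a rational ball and $R\in\mathbb N$. Suppose that $F_k$ has been chosen. Apply Lemma \ref{Lreg}(ii) with $S=c_kF_k^k$ to the first $k$ pairs. We obtain a number $D_k$ such that $|[\chi_By^i]_n|\le D_k\nn^{-k}$ for $0\le i\le m$ and all the solutions covered by that lemma. Choose $F_{k+1}>\max\{D_k,F_k\}$.

The given solution and ball belong to one of the pairs $(B,R)$. For all large $k$ and $F_{k+1}\le\nn<F_{k+2}$ we thus have
\[
|[\chi_B\bar y^{\,i}]_n|\le\nn^{1-k}=\gamma_n\nn^{N+4}.
\]
The finitely many remaining indices are absorbed into $C$.
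\end{proof}

The next estimate requires no regularity of the optimization problem. A point is called \emph{$\epsilon$-optimal} if its cost is strictly less than the infimum plus $\epsilon$.

\begin{lemma}\label{Lties}
Let $\cK$ be a nonempty set, let $h:\cK\to\R$ be bounded below, and let $\Phi:\cK\to[-R,R]^m$. Given $\epsilon,D>0$, let $E$ be the set of $\alpha\in\R^m$ for which $h+\alpha\cdot\Phi$ has $\epsilon$-optimal points $z_0,\dots,z_m$ with
\[
\big|\det\big(\Phi(z_1)-\Phi(z_0),\dots,\Phi(z_m)-\Phi(z_0)\big)\big|\ge D .
\]
Then $E$ is open, and its Lebesgue measure satisfies $|E|\le(72m^2R\epsilon)^m/D^2$.
\end{lemma}

\begin{proof}
The function $\mathcal V(\alpha)=\inf_\cK(h+\alpha\cdot\Phi)$ is Lipschitz, so $E$ is open. For a tuple as in the statement, let $\mathsf M$ be the matrix in the determinant. The open parallelepiped
\[
P=\Phi(z_0)+\mathsf M\Big(\frac1{3m},\frac2{3m}\Big)^m
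\]
lies in the simplex with vertices $\Phi(z_0),\dots,\Phi(z_m)$, and $|P|\ge(3m)^{-m}D$. Let $\Sigma$ be the set of pairs $(\alpha,\pi)$ such that $\pi\in P$ for some tuple belonging to $\alpha$. It is an open subset of $\R^m\times[-R,R]^m$, and
\begin{equation}\label{lower}
|\Sigma|\ge(3m)^{-m}D\,|E|.
\end{equation}

Fix $(\alpha,\pi)\in\Sigma$ together with its tuple. For every $\alpha'$ and every $\pi'$ in the simplex,
\[
\mathcal V(\alpha')\le\mathcal V(\alpha)+\epsilon+(\alpha'-\alpha)\cdot\pi',
\]
because this holds at the vertices. If $(\alpha',\pi)\in\Sigma$, then likewise $\mathcal V(\alpha)\le\mathcal V(\alpha')+\epsilon+(\alpha-\alpha')\cdot\pi$. Adding the two inequalities gives $(\alpha-\alpha')\cdot(\pi'-\pi)\le2\epsilon$. We may take for $\pi'-\pi$ any column of $\pm\mathsf M/(3m)$. Hence
\[
|\mathsf M^\top(\alpha-\alpha')|_\infty\le6m\epsilon .
\]
Each section $\{\alpha':(\alpha',\pi)\in\Sigma\}$ therefore has measure at most $(12m\epsilon)^m/D$. By Fubini's theorem, $|\Sigma|\le(2R)^m(12m\epsilon)^m/D$. Comparison with \eqref{lower} finishes the proof.
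\end{proof}

To treat all local solutions at once, we use countably many admissible sets which do not depend on $q$. A \emph{chart} is a triple $\mathfrak c=(v_*,\rho_*,R)$, where $v_*$ is a polynomial with rational coefficients, $\rho_*>0$ is rational, and $R\in\mathbb N$. Let $\cK(\mathfrak c,w)$ be the set of pairs $(y,v)$ which solve \eqref{state} and satisfy
\[
v(X)\in I\ \text{ a.e.},\qquad\|v-v_*\|_\infty\le\rho_*,\qquad\|y\|_\infty\le R .
\]
Let $\bar z$ be a local solution for a continuous $\bar w$, and let $\rho$ be as in Proposition \ref{Pred}. Since $\bar v$ is continuous, there is a chart with $2\rho_*\le\rho$ and $\|v_*-\bar v\|_\infty<\rho_*/2$ in which $R$ bounds the states $y(v,w)$ for $v\in V_\rho$ and $w$ near $\bar w$. We say that such a chart \emph{fits} $\bar z$. For $w$ near $\bar w$, the controls in $\cK(\mathfrak c,w)$ then lie in $V_\rho$ and include $V_{\rho_*/2}$. By Lemma \ref{Lstate},
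\begin{gather}
|\cJ(v,w)-\cJ(v,\bar w)|+\|y(v,w)-y(v,\bar w)\|_\infty\le C\|w-\bar w\|_\infty\quad(v\in V_\rho),\label{chart1}\\
\inf_{(y,v)\in\cK(\mathfrak c,w)}\cJ(v,w)\ge\bar J-C\|w-\bar w\|_\infty .\label{chart2}
\end{gather}
Increasing $R$ changes none of these statements.

\section{Proof of the main results}

\subsection*{Proof of Theorem \ref{T1}}

Take the weights from Lemma \ref{Lweights}. For $\iota=(i,n)$ put $\Phi_\iota(y)=\epsilon_0\gamma_n\int_Q\phi_ny^i\,dX$, so that $\int_Qq(X,y)\,dX=\sum_\iota\alpha_\iota\Phi_\iota(y)$.

\medskip\noindent\emph{Step 1: the exceptional set.}
Let $\mathfrak c=(v_*,\rho_*,R)$ be a chart, and let $0<\epsilon<1$, $D>0$ and $F\ge1$. Denote by $\cE(\mathfrak c,\epsilon,D,F)$ the event that there exist
\begin{itemize}
\item a point $s\in\epsilon\Z^d$ with $|s|\le R$,
\item indices $\iota_1,\dots,\iota_m$, each with $\nn\le F$, and
\item $R\epsilon$-optimal pairs $(y_j,v_j)$, $j=0,\dots,m$, in $\cK(\mathfrak c,w_s)$
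\end{itemize}
such that
\[
\big|\det\big(\Phi_{\iota_k}(y_j)-\Phi_{\iota_k}(y_0)\big)_{k,j=1}^m\big|\ge D .
\]
The cost is continuous in $\alpha$ for the product topology, uniformly on $\cK(\mathfrak c,w_s)$, so this event is open. Fix $s$ and the indices, condition on all other coefficients, and apply Lemma \ref{Lties}. Summing over $s$ and the indices gives
\begin{equation}\label{prob}
\mathbb P\big(\cE(\mathfrak c,\epsilon,D,F)\big)\le C_{\mathfrak c}\,\epsilon^{m-d}F^{m(N+1)}D^{-2}.
\end{equation}

Put $m_1=m(2N+5)+1$. For each rational $\beta>4d+2$ choose $\eta>0$ with
\[
\eta\big(m(N+1)+2m_1\big)<(d+1)(\beta-4d-2).
\]
For $r\in\{2^{-1},2^{-2},\dots\}$ and $F\in\mathbb N$ consider the events
\begin{equation}\label{events}
\cE\big(\mathfrak c,\,r^\beta,\,r^{m(m+1)/2+m_1\eta},\,r^{-\eta}\big)\qquad\text{and}\qquad\cE(\mathfrak c,\,r,\,1/F,\,F).
\end{equation}
We have $m-d=d+1$ and $m(m+1)=(d+1)(4d+2)$. By \eqref{prob}, both probabilities are bounded by a constant times a positive power of $r$. By the Borel--Cantelli lemma, almost surely, for all $\mathfrak c$, $\beta$ and $F$, these events occur for only finitely many $r$. We fix such an $\alpha$.

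Now let $\bar s\in\R^d$ be arbitrary, put $\bar w=w_{\bar s}$, and let $\bar z$ be any local solution of $(P(\bar w))$. Choose a chart which fits $\bar z$. For small $\epsilon$, let $s(\epsilon)$ be a point of $\epsilon\Z^d$ nearest to $\bar s$. After increasing $R$, we have $|s(\epsilon)|\le R$, and \eqref{chart1}, \eqref{chart2} give the following statement.

\smallskip
\noindent$(*)$ If $v\in V_{\rho_*/2}$ and $\cJ(v,\bar w)\le\bar J+\epsilon$, then $v$ is $R\epsilon$-optimal in $\cK(\mathfrak c,w_{s(\epsilon)})$. Its state there differs from $y(v,\bar w)$ by $O(\epsilon)$ in $L^\infty$.

\medskip\noindent\emph{Step 2: condition \eqref{basin}.}
Fix a rational $\beta>4d+2$. The matrix $(j^k)_{k,j=1}^m$ is invertible. Hence there are $\kappa_0\in(0,1)$ and $c_0>0$, depending only on $m$, such that
\begin{equation}\label{vander}
\Big|\det\Big(\int\chi_B(\sigma_j^k-\sigma_0^k)\,dX\Big)_{k,j=1}^m\Big|\ge c_0
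\end{equation}
for all functions $\sigma_0,\dots,\sigma_m$ with $|\sigma_j-j|\le\kappa_0$ on $B$. Let $c_1$ and $C_1$ be the constants of Lemma \ref{Lpath}, and choose $\delta>0$ with $C_1\delta^{1/2}\le\kappa_0c_1/(2m)$. By Lemma \ref{Lreg}(i), there is a finite family of regular rational balls of radius at most $\delta$ whose centers are $\delta$-dense in $\overline Q$. Estimate \eqref{coef} holds for all of them with one constant.

Suppose that \eqref{basin} fails for a small dyadic $r$, and take the path of Lemma \ref{Lpath}. At the center $X_B$ of one of our balls we have $|\zeta^1(X_B)|\ge c_1r$. Put $r'=\pm c_1r/m$, with the sign of $\zeta^1(X_B)$. By continuity, there are $\tau_0,\dots,\tau_m$ with $\zeta^{\tau_j}(X_B)=jr'$. The choice of $\delta$ gives $|\zeta^{\tau_j}/r'-j|\le\kappa_0/2$ on $B$. Apply $(*)$ to $v^{\tau_j}$ with $\epsilon=r^\beta=o(r)$. We obtain $R\epsilon$-optimal pairs in $\cK(\mathfrak c,w_{s(\epsilon)})$ whose states $y_j$ satisfy
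\[
|(y_j-\bar y)/r'-j|\le\kappa_0\quad\text{on }B .
\]

Put $T_k(y)=\int\chi_B(y-\bar y)^k\,dX$. The matrix with entries $(r')^{-k}(T_k(y_j)-T_k(y_0))$ is bounded, and by \eqref{vander} its determinant has modulus at least $c_0$. Expanding the power and then the coefficient functions gives
\[
T_k(y_j)-T_k(y_0)=\sum_\iota t_{k,\iota}\big(\Phi_\iota(y_j)-\Phi_\iota(y_0)\big),\qquad
t_{k,(i,n)}=\binom ki\frac{[\chi_B(-\bar y)^{k-i}]_n}{\epsilon_0\gamma_n},
\]
where $t_{k,(i,n)}=0$ for $i>k$. By \eqref{coef}, $|t_{k,\iota}|\le C\nn^{N+4}$.

Let $F=r^{-\eta}$. The terms with $\nn>F$ contribute at most $C\sum_{\nn>F}\gamma_n\nn^{N+4}$. This is $O(r^{m+1})$, because the weights decay faster than every power. The matrix of the sums over $\nn\le F$ therefore has determinant at least $c\,r^{m(m+1)/2}$ in modulus. By the Cauchy--Binet formula, this determinant is a sum of at most $CF^{m(N+1)}$ products of a minor of $(t_{k,\iota})$ and a minor of $(\Phi_\iota(y_j)-\Phi_\iota(y_0))$. Minors of the first kind are bounded by $CF^{m(N+4)}$. Hence some minor of the second kind has modulus at least
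\[
c\,r^{m(m+1)/2}F^{-m(2N+5)}\ge r^{m(m+1)/2+m_1\eta},
\]
provided that $r$ is small. Thus the first event in \eqref{events} occurs, which is possible for only finitely many $r$.

So \eqref{basin} holds for all small dyadic $r$. Since $\beta>4d+2$ was an arbitrary rational number, it holds for every $\beta>4d+2$ and all small $r$. By Proposition \ref{Pstab}, $\bar z$ is $\theta$-stable for all $\theta<1/(4d+1)$.

\medskip\noindent\emph{Step 3: strictness.}
If $\bar z$ is not strict, infinitely many $v\in V_{\rho_*/2}$ have cost $\bar J$. Their states are distinct continuous functions. We claim that $m+1$ of the vectors $(y,y^2,\dots,y^m)\in L^2(Q)^m$ are affinely independent. If the states take $m+1$ different values at some point, this follows from the Vandermonde determinant. Otherwise they span an infinite-dimensional space, since the elements of a finite-dimensional space of functions are determined by their values at finitely many points. This proves the claim.

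The functions $\phi_n$ are total in $L^2(Q)$, so some minor of $(\Phi_\iota(y_j)-\Phi_\iota(y_0))$ of order $m$ is nonzero for these states. By $(*)$, the second event in \eqref{events} occurs for some $F$ and all small $r$. This is a contradiction. \qed

\subsection*{Proof of Theorem \ref{T2}}

Choose $\beta$ with $k+N+1<\beta<1+1/\theta$, and then $\eta>0$ with
\[
(1-2\eta)\beta>(1+\eta)(k+N+1+\eta).
\]
Let $\psi\in C_c^\infty(-\frac12,\frac12)$ be nonnegative and equal to $1$ on $[-\frac14,\frac14]$, and put $\Psi(X)=\prod_i\psi(X_i)$. For $h\in\{2^{-1},2^{-2},\dots\}$ write $h_1=h^{1+\eta}$. With independent coefficients which are uniformly distributed in $[-1,1]$, define
\begin{equation}\label{roughq}
q(X,y)=\epsilon_0\sum_h\ \sum_{n\in\Z^{N+1}}\ \sum_{j\in\Z}\alpha_{h,n,j}\,h_1^{k+\eta}\,\Psi\Big(\frac X{h_1}-n\Big)\psi\Big(\frac yh-j\Big).
\end{equation}
For fixed $h$ the terms have disjoint supports, so $\|q\|_{C^k}\le C\epsilon_0$. Put $\lambda=\epsilon_0h_1^{k+N+1+\eta}\int\Psi$.

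Fix a chart $\mathfrak c=(v_*,\rho_*,R)$. The ball of radius $R$ in $C^{k'}(\overline{Q^*};\R^\nu)$ has an $\epsilon$-net in the maximum norm with at most $\exp(C\epsilon^{-(N+1)/k'})$ elements \cite{KT}. Fix $k'$, independently of $\mathfrak c$, so large that there is an $h\lambda$-net $W_h$ with at most $\exp(Ch^{-\eta/2})$ elements.

Let $w\in W_h$, and let $Q_n$ be the cube with center $h_1n$ and side $h_1$. Suppose that $Q_n\subset Q$. Let $\mathcal V_j$ be the infimum of the cost over those pairs in $\cK(\mathfrak c,w)$ which satisfy $|y-jh|\le h/4$ on $Q_n$. Then
\[
\mathcal V_j=\mathcal V_j^0+\lambda\alpha_{h,n,j},
\]
where $\mathcal V^0_j$ depends on none of the coefficients $\alpha_{h,n,\cdot}$. Condition on all other coefficients and on $\alpha_{h,n,j_0}$. For $j\ne j_0$, the events that $\mathcal V_j$ and $\mathcal V_{j_0}$ are finite and differ by at most $\lambda/2$ are then independent, and each has probability at most $1/2$.

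Let $\cE_h$ be the event that, for some $w$, $n$ and $j_0$, this happens for all $j_0<j\le j_0+\lceil h^{-\eta}\rceil$. Only $|j_0|\le R/h+1$ can occur. Hence
\[
\mathbb P(\cE_h)\le Ch^{-C}\exp(Ch^{-\eta/2})\,2^{-h^{-\eta}} .
\]
Almost surely, for every chart, $\cE_h$ occurs for only finitely many $h$.

Fix such a $q$, a smooth $\bar w$ and a local solution $\bar z$. Choose a chart which fits $\bar z$ and has $R\ge\|\bar w\|_{C^{k'}(\overline{Q^*})}$. Suppose that \eqref{basin} fails for $r=h^{1-2\eta}$ with $h$ small, and take the path of Lemma \ref{Lpath}. At the center of some $Q_n\subset Q$ we have $|\zeta^1|\ge c_1r$. Since $r/h=h^{-2\eta}$, the states along the path take the values $jh$ at this center for $\lceil h^{-\eta}\rceil+1$ consecutive integers $j$. By Lemma \ref{Lstate} with $\kappa(1+\eta)>1$, their oscillation on $Q_n$ is $o(h)$.

Replace $\bar w$ by a nearest point of $W_h$. By \eqref{chart1} and \eqref{chart2}, for all these $j$,
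\[
|\mathcal V_j-\bar J|\le r^\beta+Ch\lambda=o(\lambda).
\]
Thus $\cE_h$ occurs. It follows that \eqref{basin} holds for all small $r=h^{1-2\eta}$, and hence for all small $r$ with the exponent $1+1/\theta$. Proposition \ref{Pstab} completes the proof. \qed

\subsection*{Proof of Theorem \ref{T3}}

Let $\lambda_1<\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $-\Delta$ on the unit ball. The first eigenfunction $\psi_1>0$ extends to an entire function. Define $T\in(\pi/2,\pi)$ by $\cot T=-\lambda_1$, and put
\[
\Lambda=1+\lambda_1^2,\qquad \kappa(t)=\cot t+\lambda_1,\qquad \hat\zeta=c\,\psi_1(x)\sin t,
\]
where $c>0$ is chosen so that $\|\hat\zeta\|_2=1$. Then $\hat\zeta_t-\Delta\hat\zeta=\kappa\hat\zeta$. Let $\zeta\in W^{2,1}_2(Q)$ have zero initial and boundary values, and let $\zeta_i(t)$ be its coefficients in an orthonormal eigenbasis. Integration by parts gives
\begin{align*}
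\cQ(\zeta)&:=\int_Q\big[(\zeta_t-\Delta\zeta)^2-\Lambda\zeta^2\big]dX\\
&=\sum_i\Big\{\int_0^T\big[(\zeta_i'-\zeta_i\cot t)^2+(\lambda_i^2-\lambda_1^2)\zeta_i^2\big]dt+(\lambda_i-\lambda_1)\zeta_i(T)^2\Big\}.
\end{align*}
Thus $\cQ\ge0$, and its kernel is $\R\hat\zeta$. Put $\Pi\zeta=\int_Q\hat\zeta\zeta$. The form $\cQ(\zeta)+|\Pi\zeta|^2$ is positive definite and is a compact perturbation of $\|\zeta_t-\Delta\zeta\|_2^2$, so it is coercive. In both examples $L_u=\varphi$ at the reference solution, and the integral in \eqref{hess} equals $\cQ(\zeta)$ there. Hence \eqref{coerc} holds with this $\Pi$ and $M=1$.

\medskip\noindent\emph{Proof of (i).}
Take $y^0=0$, $g=u-1$ and
\[
L=\tfrac12u^2-\tfrac\Lambda2y^2+y^{d+2}+\sum_{i=1}^dw_iy^i .
\]
Regard $a=(a_i)$ as a further parameter in $L^\infty$, and apply Proposition \ref{Pred} at the global solution $(0,0)$ for $s=0$, $a=0$. The constraint is inactive nearby. The equation for the penalized minimizer is smooth, and its linearization is an injective compact perturbation of the identity on $L^\infty(Q)$. Hence $G(\xi,s,a)$ is smooth.

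For $s=0$ and $a=0$, the state $\xi\hat\zeta$ solves that equation up to $O(|\xi|^{d+1})$. With $b_i=\int_Q\hat\zeta^{\,i}>0$ we therefore have
\[
G(\xi,0,0)=b_{d+2}\xi^{d+2}+O(|\xi|^{d+3}),\qquad \partial_{s_i}G(\xi,0,0)=b_i\xi^i+O(|\xi|^{i+1}).
\]
At the origin, the Jacobian of $(\partial_\xi G,\dots,\partial_\xi^{d+1}G)$ with respect to $(s_1,\dots,s_d,\xi)$ is thus triangular with nonzero diagonal. For each small $a$, the implicit function theorem gives a small point $(\bar\xi,\bar s)$ at which these derivatives vanish and $\partial_\xi^{d+2}G>0$. Since $d$ is even, $\bar\xi$ defines a local solution $(\bar y,\bar u)$.

Now increase $\bar s_1$ by $\delta>0$. Near the origin we have $\partial_{s_1}\partial_\xi G\ge b_1/2$. Every nearby local solution corresponds to a zero $\xi$ of $\partial_\xi G$, and so
\[
\delta\le C|\xi-\bar\xi|^{d+1}\le C\|u-\bar u\|_\infty^{d+1}.
\]

\medskip\noindent\emph{Proof of (ii).}
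We build a convex quadratic cost with a line of minimizers, and an analytic constraint which these minimizers violate by an exponentially small amount.

\smallskip\noindent\emph{The reference solution.}
With the Dirichlet heat semigroup $e^{\tau\Delta}$, put
\[
E(\cdot,\sigma)=\int_0^\sigma(1-e^{\tau\Delta}1)\,d\tau .
\]
Then $E_\sigma=\Delta E$, $E(\cdot,0)=0$, $E=\sigma$ on $\partial\Omega$, and $E\in W^{2,1}_p$. The function $E$ increases in $\sigma$, and $0<E\le\sigma$ for $\sigma>0$. The Gaussian estimate gives $E\le Ce^{-c/\sigma}$ for $|x|\le\frac12$.

We use a transmutation of Vekua's type \cite{Vekua}. The Bessel kernel $k(\sigma,\tau)=J_0(\sqrt{\Lambda(\sigma^2-\tau^2)})$ is entire. It satisfies $k_{\sigma\sigma}-k_{\tau\tau}=-\Lambda k$ and $k(\sigma,\sigma)=1$, and $|k|\le1$ for $0\le\tau\le\sigma$. Put
\[
Z(x,\sigma)=\int_0^\sigma k(\sigma,\tau)E(x,\tau)\,d\tau .
\]
Then $Z_\sigma=E+\int_0^\sigma k_\sigma E\,d\tau$ and $\Delta Z=E-\int_0^\sigma k_\tau E\,d\tau$. Repeating these computations gives $Z_{\sigma\sigma}-\Delta^2Z=-\Lambda Z$, since $k_\sigma+k_\tau=0$ on the diagonal.

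From now on $\sigma=T-t$. Define
\[
\eta_0=-Z,\qquad \upsilon_0=(\partial_t-\Delta)\eta_0=2E+\int_0^\sigma(k_\sigma-k_\tau)E\,d\tau .
\]
Then $(-\partial_t-\Delta)\upsilon_0=\Lambda\eta_0$. On $\partial\Omega$ we have $\eta_0=h_0(t)$ and $\upsilon_0=h_1(t)$ with entire functions $h_0$ and $h_1$. Put
\begin{gather*}
\bar y=\eta_0-h_0,\qquad \bar u=\upsilon_0-h_0',\qquad \bar\varphi=\upsilon_0-h_1,\qquad y^0=\bar y(\cdot,0),\\
L=\tfrac12(u+h_0'-h_1)^2-\tfrac\Lambda2(y+h_0)^2-h_1'y-w\hat\zeta y .
\end{gather*}
At $(\bar y,\bar u)$ and $w=0$ we have $L_u=\bar\varphi$ and $-\bar\varphi_t-\Delta\bar\varphi=-L_y$, and $\bar\varphi$ has zero final and boundary values. For constant $w$ and all solutions of \eqref{P2}, it follows that
\begin{equation}\label{quad}
J(y,u,w)=J(\bar y,\bar u,w)+\tfrac12\cQ(y-\bar y)-w\,\Pi(y-\bar y).
\end{equation}

The initial datum is entire. Indeed, analyticity of the semigroup gives $\|\Delta^iE(\cdot,T)\|_{L^\infty(\Omega)}\le C^{i+1}i!$. Repeated integration by parts in $\tau$ gives the same kind of bound for $Z(\cdot,T)$. This function is radial, so it equals its Pizzetti series $\sum_i\Delta^iZ(0,T)|x|^{2i}/d_i$, where $d_i=\prod_{j=1}^i2j(2j+N-2)\ge(i!)^2$. The series converges everywhere.

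\smallskip\noindent\emph{The constraint.}
Near $\sigma=0$ we have $\upsilon_0-\kappa\eta_0=2E+O(\sigma E)$. Fix $\epsilon\in(0,\frac12]$ so small that, for $\sigma\le\epsilon$ and $|x|\le\frac12$,
\[
E\le\upsilon_0-\kappa\eta_0\le3E\le\sigma^2/4 .
\]
Write $\eta=y+h_0(t)$ and define
\begin{gather*}
\vartheta=\frac{\epsilon\eta^2}{1+\eta^2},\qquad \tilde\kappa=\kappa(T-\vartheta)+\kappa'(T-\vartheta)(\vartheta-\sigma),\\
g=u+h_0'-\tilde\kappa\eta-M_1\big[(\sigma-\vartheta)^2+|x|^2\big]-w,
\end{gather*}
where $M_1$ is large. The function $g$ is real analytic in all variables, and $g_u=1$.

By \eqref{quad}, the unconstrained minimizers for $w=0$ are exactly the states $\bar y+\xi\hat\zeta$, $\xi\in\R$. Let $g_\xi(X)$ be the value of $g$ along them, with $w=0$. For $\sigma\le\epsilon$,
\begin{equation}\label{gxi}
g_\xi=\upsilon_0-\kappa\eta_0+(\kappa-\tilde\kappa)\eta-M_1\big[(\sigma-\vartheta)^2+|x|^2\big],\qquad \eta=\eta_0+\xi\hat\zeta .
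\end{equation}

For $\xi=0$ we have $|\eta|\le\sigma^2/2$, and hence $\vartheta\le\sigma/2$. Also $|\upsilon_0-\tilde\kappa\eta_0|\le CE\le C'(\sigma^2+|x|^2)$ on $\overline Q$. For large $M_1$ we get $g_0\le-(\sigma^2+|x|^2)$, so $(\bar y,\bar u)$ is feasible.

For $\xi\ne0$ and $x=0$, the function $\vartheta-\sigma$ is positive at $\sigma=0$ and negative at $\sigma=\epsilon$. At a zero in between, \eqref{gxi} gives $g_\xi\ge E>0$. Since $g_\xi$ is continuous, the constraint is violated on a set of positive measure. Thus $(\bar y,\bar u)$ is the unique global solution of $(P(0))$.

Let $\xi$ be small. By continuity, $g_\xi<0$ outside the set $\{\sigma\le\epsilon,\ |x|\le\frac12\}$. On this set we have $|\eta|\le1$ and $|\kappa-\tilde\kappa|\le C(\sigma-\vartheta)^2$. For large $M_1$ it follows that
\[
g_\xi\le3E-(\sigma-\vartheta)^2,\qquad \vartheta\le\sigma/4+C_2\xi^2 .
\]
If $\sigma\ge4C_2\xi^2$, then $g_\xi\le3E-\sigma^2/4\le0$. Otherwise $g_\xi\le3E\le Ce^{-c/(4C_2\xi^2)}$. Hence there is $c_2>0$ such that, for small $w>0$,
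\begin{equation}\label{feas}
\bar y+\xi\hat\zeta\ \text{ is a feasible state of }(P(w))\text{ whenever }|\xi|\le c_2|\log w|^{-1/2}.
\end{equation}

\smallskip\noindent\emph{Conclusion.}
Suppose that $(y,u)$ is a local solution of $(P(w))$ with $\|u-\bar u\|_\infty<c|\log w|^{-1/2}$, and put $\xi=\Pi(y-\bar y)$. By Proposition \ref{Pred}, this solution is the unique minimizer of $\cJ_\xi(\cdot,w)$ on $V_\rho$. By \eqref{quad}, the unconstrained minimizer of the penalized cost has the state $\bar y+(\xi+w)\hat\zeta$. If $c$ and $w$ are small, \eqref{feas} shows that this state is feasible, and its control lies in $V_\rho$. It therefore equals $y$. Applying $\Pi$ gives $\xi=\xi+w$, which is a contradiction. \qed

\end{document}
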